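# The Computational Complexity of the Extreme Eigenvalue Distributions of Correlated Non-Central Wishart and Gamma-Wishart Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $W=X^HX$, where $X$ is an $n\times m$ Gaussian matrix with mean $\Upsilon$ and independent rows of covariance $\Sigma$. Dharmawansa and McKay asked for tractable expressions, in arbitrary dimension, for the distributions of the extreme eigenvalues of $W$. We show that evaluating either cumulative distribution function (c.d.f.) to a prescribed number of bits is #P-hard. This holds for complex $X$ with $n=m$ and for real $X$ with $n=m+1$, even when $\Sigma$ and $\Upsilon^H\Upsilon$ are diagonal and well conditioned. It also holds for complex gamma-Wishart matrices. For complex $X$ with a mean of rank $r$, both c.d.f.s can be evaluated in time $s^{O(r^2)}$, where $s$ accounts for the dimensions, the input length, the precision and $\mathrm{tr}(\Sigma^{-1}\Upsilon^H\Upsilon)$. Under the exponential time hypothesis, this exponent is optimal up to a constant factor.

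## 1. Introduction

The extreme eigenvalues of Wishart matrices govern the outage probability of multi-antenna receivers [6, 7], the power of classical multivariate tests [3], and tests for weak instruments [23]. In many applications the underlying Gaussian matrix has both a non-zero mean and a non-trivial covariance. A Rician channel with correlated antennas is the standard example. If the line-of-sight component is itself subject to shadowing, one obtains the gamma-Wishart matrices of [10].

For complex matrices, either feature alone can be handled exactly. The extreme eigenvalue c.d.f.s are ratios of $m\times m$ determinants in the correlated central case [4, 5] and in the uncorrelated non-central case [6, 7, 11]. When both features are present, the classical expressions are infinite series of invariant polynomials [8], which are of little numerical use. For large dimensions, a Tracy–Widom limit for the real maximum eigenvalue at a regular edge was proved recently in [12].

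The closest work is that of Dharmawansa and McKay [1]. For a rank-one mean, they obtained the minimum eigenvalue c.d.f. when $n=m$, when $m=2$ and when $(n,m)=(4,3)$, and the maximum eigenvalue c.d.f. when $m=2$. They also treated some gamma-Wishart matrices of orders two and three. They left open the problem of finding tractable solutions for general parameters.

In this paper we call a solution tractable if it gives $p$ bits of the c.d.f. in time polynomial in $p$ and in the size of the parameters (Definition 3). The determinant of the central case is tractable in this sense. We prove the following.

- **There is no tractable solution in general, unless P = NP.** Each c.d.f. is #P-hard, for real and for complex matrices, even when the entries of $X$ are independent (Theorem 1). The same is true for complex gamma-Wishart matrices with diagonal parameters (Theorem 3).
- **For complex matrices, the rank $r$ of the mean determines the cost.** For fixed $r$, including the rank-one case of [1], both c.d.f.s are tractable for all $m$, $n$ and $\Sigma$. The exponent of the running time is $O(r^2)$, and under the exponential time hypothesis it must be of this order (Theorem 2).
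- **The two extremes can differ.** For gamma-Wishart matrices with $n=m$ and $\alpha=m+1$, the minimum eigenvalue c.d.f. has a short closed form in every dimension, whereas the maximum eigenvalue c.d.f. is #P-hard (Theorem 4).

The lower bounds concern evaluation to high precision, which is what an exact formula is expected to provide. They do not restrict simulation or asymptotic approximation.

Our approach treats a Taylor coefficient of the c.d.f. as a rational function of the dimension. A suitable pole isolates a single rectangular zonal polynomial, from which we extract a permanent. The tools are Valiant's theorem and the interpolation method [13], constant term identities [15, 16], and the diagram count behind second order freeness [18]. Related hardness results are known for immanants [22] and mixed discriminants [21]. Theorem 2(i) parallels Barvinok's algorithm for permanents of fixed rank [19], and the grouping of variables in Theorem 2(ii) follows an idea of Marx [20].

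## 2. Preliminaries and New Matrix Identities

### 2.1. Preliminaries

We set $\tau=1$ in the complex case and $\tau=2$ in the real case. We write $|U|$ for the determinant and $\mathrm{etr}(U)$ for $\exp(\mathrm{tr}\,U)$. For an index set $J$, put $w_J=\prod_{k\in J}w_k$ and $\Delta(z_J)=\prod_{k<l\text{ in }J}(z_l-z_k)$.

For a partition $\kappa$ of $k$, with boxes $(i,j)$ in row $i$ and column $j$, let
$$[a]_\kappa=\prod_{(i,j)\in\kappa}\Big(a+j-1-\frac{i-1}{\tau}\Big).$$
The zonal polynomial $C_\kappa(U)$ is a symmetric polynomial, with non-negative coefficients, in the eigenvalues of $U$. It is unchanged when zero eigenvalues are appended, and $\sum_{\kappa\vdash k}C_\kappa(U)=\mathrm{tr}^k(U)$. As usual [2, 3],
$${}_0F_1(a;U)=\sum_{k}\sum_{\kappa\vdash k}\frac{C_\kappa(U)}{k!\,[a]_\kappa},\qquad {}_1F_1(b;a;U)=\sum_{k}\sum_{\kappa\vdash k}\frac{[b]_\kappa C_\kappa(U)}{k!\,[a]_\kappa}.$$

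We write $Y_b=\sum_{i=1}^b g_ig_i^H$, where the $g_i$ are independent standard Gaussian vectors. The centred Gaussian Hermitian matrix $H$ has the covariance of $Y_1$:
$$\mathbb E\,H_{ij}H_{kl}=\delta_{il}\delta_{jk}+(\tau-1)\delta_{ik}\delta_{jl}.$$

**Definition 1 (Non-central Wishart distribution).** Let $X$ be $n\times m$ Gaussian, $n\ge m$, with mean $\Upsilon$ and independent rows of covariance $\Sigma>0$. Put $M=\Upsilon^H\Upsilon$, $A=(\tau\Sigma)^{-1}$ and $\eta=\mathrm{tr}(\Sigma^{-1}M)$. Then $W=X^HX$ has density [2]
$$\frac{\mathrm{etr}(-AM)\,|A|^{n/\tau}}{\Gamma_m(n/\tau)}\,|W|^{\frac{n-m+1}{\tau}-1}\,\mathrm{etr}(-AW)\;{}_0F_1\Big(\frac n\tau;AMAW\Big),\tag{1}$$
where $\Gamma_m$ is the multivariate gamma function. We write $\mathbb E_0$ and $P_0$ for expectation and probability when $M=0$.

**Definition 2 (Gamma-Wishart distribution).** Let $\tau=1$, $\alpha\ge m$, $\Omega>0$ and $S=A(A+\Omega)^{-1}A$. A gamma-Wishart matrix $V$ has density [1, 10]
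$$\frac{|I-\Sigma S|^\alpha|A|^n}{\Gamma_m(n)}\,|V|^{n-m}\,\mathrm{etr}(-AV)\;{}_1F_1(\alpha;n;SV).\tag{2}$$

In either model, $F_{\min}$ and $F_{\max}$ denote the c.d.f.s of the extreme eigenvalues.

**Definition 3 (Evaluation).** An instance consists of $m$, $n$, $\Sigma$, $M$, a point $x>0$ and an integer $p$, with all real and imaginary parts rational. To *evaluate* a c.d.f. is to find its value at $x$ within $2^{-p}$. The *size* $s$ is $n+p+\eta$ plus the bit length of the data. For gamma-Wishart matrices, $\Omega$ and an integer $\alpha$ replace $M$, and $\alpha$ replaces $\eta$.

Computing the permanent of a $q\times q$ matrix of zeros and ones is #P-hard [13]. We prove that a c.d.f. is #P-hard by computing this permanent in polynomial time, given an oracle that evaluates the c.d.f. on instances of size polynomial in $q$.

We call a quantity *accessible* if, with this oracle, it can be found within $2^{-p}$ in polynomial time and with instances of polynomial size. Here "polynomial" refers to $p$, the integer parameters, and the bit lengths of the rational parameters. Each reduction nests the following rules a bounded number of times.

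**Lemma 1.**

(i) *If a univariate polynomial of polynomial degree is accessible at sufficiently many rational points, then its coefficients are accessible.*

(ii) *Suppose that a multivariate polynomial of polynomial degree is bounded by $2^{\mathrm{poly}}$ on a rational box, and is accessible at the rational points of the box. Then it is accessible at every complex point whose coordinates can be approximated in polynomial time.*

(iii) *Let $g$ be entire, with $|g(t)|\le e^{R(1+|t|)}$ and $R$ polynomial. If $g$ is accessible at the rational points of $[1,2]$, then its Taylor coefficients at $0$ of polynomial order are accessible.*

*Proof.* See Appendix A. ∎

Part (i) also applies to rational functions with a known denominator. The coordinates in part (ii) may be roots of rational polynomials, since these can be approximated in polynomial time.

### 2.2. New Matrix Identities

Let $(N^L)$ be the rectangular partition with $L$ rows and $N$ columns.

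**Lemma 2.** *Let $L>\tau(N-1)$ and $\kappa\vdash NL$. At $a=(L-1)/\tau-(N-1)$, the polynomial $[a]_\kappa$ vanishes to order $N$ if $\kappa=(N^L)$, and to a lower order otherwise.*

*Proof.* The vanishing factors belong to the boxes $(L-\tau(N-j),j)$, $j\ge1$. A partition containing $N$ of these contains one with $j\ge N$. It therefore contains $(L,N)$, and hence the whole rectangle. ∎

Given distinct non-zero rationals $z_1,\dots,z_P$, rational weights $w_k$ and $N\le P$, define
$$\mathcal S(U)=\sum_{J\subset\{1,\dots,P\},\,|J|=N}w_J\,\Delta(z_J)^{2\tau}\prod_{k\in J}|z_kI+U|.$$

**Lemma 3.** *In each of the following cases there is a diagonal matrix $D_0$ such that the stated identity holds for all $d\times d$ matrices $U$.*

(i) *For $L>d+\tau(N-1)$: $\;C_{(N^L)}(U\oplus D_0)=c\,\mathcal S(U)$, with an explicit rational $c\neq0$.*

(ii) *For $\tau=1$: $\;\sum_{\kappa:\,\kappa_1\le N}C_\kappa(U\oplus D_0)/|\kappa|!=\pm\,\mathcal S(U)$.*

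*The matrix $D_0$ has polynomial order, and its entries can be approximated in polynomial time.*

*Proof.* See Appendix B. ∎

The next lemma produces an interaction between pairs of the points $z_k$.

**Lemma 4.** *Let $D_1,\dots,D_N$ be complex diagonal matrices of the same order. Put $c_{kl}=2\,\mathrm{tr}(D_kD_l)$, and suppose that $c_{kk}=0$ for all $k$. Let $D_k^{(R)}$ be the direct sum of $R$ copies of $D_k\oplus(-D_k)$. Then the coefficient of $t^{2j}$ in*
$$\mathbb E\prod_{k=1}^N\big|I+tD_k^{(R)}H\big|$$
*is a polynomial in $R$ of degree at most $j$. Its coefficient of $R^j$ equals the coefficient of $\zeta^j$ in $\prod_{k<l}(1-\zeta c_{kl})^{-\tau}$.*

*Proof.* See Appendix C. ∎

**Lemma 5.** *Suppose that*
$$\Xi=\sum_{J\subset\{1,\dots,P\},\,|J|=N}w_J\Big(\frac{\Delta(z_J)^3}{\Delta(y_J)}\Big)^{\tau}$$
*is accessible for all rational $w_k$, distinct rational $y_k$ and distinct positive rational $z_k$. Then the permanent is accessible.*

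*Proof.* See Appendix D. ∎

The last lemma is needed for means of low rank.

**Lemma 6.** *Let $B_1,\dots,B_P$ be $r\times r$ matrices with rational real and imaginary parts, and let $d=r(P+3)$. One can compute in polynomial time matrices $E$, $\Upsilon_1$, $\Upsilon_2$, of sizes $d\times d$, $d\times r$, $r\times d$, such that $\Upsilon_2E\Upsilon_1=\Upsilon_2E^2\Upsilon_1=0$ and*
$$|z_kI+E+E\Upsilon_1T\Upsilon_2E|=z_k^d\,|I+B_kT|$$
*for all $k$ and all $r\times r$ matrices $T$.*

*Proof.* Let $E$ be the nilpotent block shift on $(\mathbb C^r)^{P+3}$. Let $\Upsilon_1$ be the inclusion of the first block, and let $\Upsilon_2=(0,0,0,G_1,\dots,G_P)$. The left side equals $z_k^d\,\big|I+\sum_{j=1}^P(-1)^jz_k^{-j-1}G_jT\big|$. The $G_j$ are found by solving a Vandermonde system. ∎

## 3. Correlated Non-Central Wishart Matrices

### 3.1. Mean of Arbitrary Rank

In this subsection $n=m+\tau-1$, so that the power of $|W|$ in (1) disappears. We put $a=n/\tau$ and take $\Sigma$ and $M$ diagonal.

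We first bring the two c.d.f.s to a common form. Substituting $W=xI+W'$ in (1) and integrating over $W'>0$, as in [1], gives
$$1-F_{\min}(x)=\mathrm{etr}(-xA-AM)\;\mathbb E\,{}_0F_1\big(a;\,xA^2M+\tau^{-1}AMY_n\big).\tag{3}$$

For the maximum eigenvalue, regard $\mathrm{etr}(AU)P(W<U)$ as a function of the matrix $U>0$. It is a convolution on the positive definite cone. Since (1) integrates to one for all parameters, its Laplace transform at $T>A$ is $\mathrm{etr}(-AM)|A|^a\Gamma_m(a)$ times
$$|T-A|^{-a}|T|^{-a}\,\mathrm{etr}(A^2MT^{-1})=|T|^{-2a}\,\mathbb E\,\mathrm{etr}(GT^{-1}),$$
where $G=A^2M+\tau^{-1}A^{1/2}Y_nA^{1/2}$. For the same reason, the right side is the transform of $|U|^a\,\mathbb E\,{}_0F_1(2a;GU)/\Gamma_m(2a)$. Setting $U=xI$, we obtain
$$F_{\max}(x)=\frac{\Gamma_m(a)}{\Gamma_m(2a)}|xA|^a\,\mathrm{etr}(-xA-AM)\;\mathbb E\,{}_0F_1\big(2a;\,xA^2M+\tau^{-1}xAY_n\big).\tag{4}$$

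**Theorem 1.** *Let $X$ be complex with $n=m$, or real with $n=m+1$. Evaluating $F_{\min}$ is #P-hard, and so is evaluating $F_{\max}$. This remains true when $\Sigma$ and $M$ are diagonal with diagonal entries in $[1,4]$ and $x\in[x_0,2x_0]$, where $x_0=cm^j$ for any fixed rational $c>0$ and integer $j$.*

*Proof.* Put $\gamma=1$ for $F_{\min}$ and $\gamma=2$ for $F_{\max}$.

*Step 1: Taylor coefficients.* For diagonal matrices $D,Z$ of order $m$, let
$$g(t)=\mathbb E\,{}_0F_1\big(\gamma n/\tau;\,t(D+ZY_n)\big).$$
Take the diagonal entries of $\Sigma$ and $M$ in $[1,2]$. Use (3) with $x=x_0$ and $tM$ in place of $M$, or (4) with $x=tx_0$. The prefactors are explicit and at least $2^{-\mathrm{poly}}$. Hence $g$ is accessible on $[1,2]$ when
$$(D,Z)=(x_0A^2M,\;AM/\tau)\quad\text{or}\quad(D,Z)=(x_0A^2M,\;x_0A/\tau),$$
respectively. Both maps have rational inverses, and both images contain a box.

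For $\kappa\vdash k$ with at most $m$ parts, $[\gamma n/\tau]_\kappa\ge\prod_i\kappa_i!\ge k!/m^k$. Also $\sum_{\kappa\vdash k}|C_\kappa(U)|\le\|U\|_1^k$ in the trace norm, and $\mathbb E\|D+ZY_n\|_1^k\le R^kk!$ with $R$ polynomial. Thus $|g(t)|\le e^{mR|t|}$. By Lemma 1(iii) and (ii), the sum
$$\sum_{\kappa\vdash K}\frac{\mathbb E\,C_\kappa(D+ZY_n)}{[\gamma n/\tau]_\kappa}\tag{5}$$
is accessible for $m\ge K$ and all complex diagonal $D,Z$ whose entries can be approximated in polynomial time.

*Step 2: a single zonal polynomial.* Fix $D,Z$, and pad them with zeros to a larger order $m$. The numerators in (5) then depend on $m$ only through the number $n$ of summands in $Y_n$. They are polynomials in $n$ of degree at most $K$. So (5) is a rational function of $n$ with denominator $\prod_{|i|\le2K}(\gamma n+i)^K$, and we recover it by Lemma 1(i).

Let $b\ge1$ be an integer, and take $L=\gamma b+1+\tau(N-1)$ and $K=NL$. By Lemma 2, only $\kappa=(N^L)$ contributes to the coefficient of $(n-b)^{-N}$. Therefore
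$$\mathbb E\,C_{(N^L)}(D+ZY_b)\tag{6}$$
is accessible, whatever the order of $D$ and $Z$.

*Step 3: Gaussian noise.* Let $D,Z$ have order $d$, and let $b\ge d$. Apply (6) to $(D-tbZ)\oplus D_0$ and $tZ\oplus0$, with $D_0$ from Lemma 3(i). The argument of the zonal polynomial is block triangular, so we obtain
$$\mathbb E\,\mathcal S\big(D+tZ(Y_b-bI)\big).$$
Now $Y_b-bI$ is a sum of $b$ independent centred matrices, each with the covariance of $H$. The coefficient of $t^{2j}$ is therefore a polynomial in $b$ of degree at most $j$. Its coefficient of $b^j$ is the coefficient of $t^{2j}$ in
$$\mathbb E\,\mathcal S(D+tZH).\tag{7}$$
By interpolation in $t$ and $b$, the coefficients of (7) are accessible.

*Step 4: the pair interaction.* Let $y_k,z_k$ be as in Lemma 5. Choose rationals $\theta_1^2,\dots,\theta_{2P}^2$, of either sign, so that
$$f(z)=-2\sum_{i=1}^{2P}\frac{\theta_i^2}{z+i}\quad\text{satisfies}\quad f(z_k)=z_k-y_k,\quad f'(z_k)=0\qquad(1\le k\le P).$$
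This linear system is non-singular, because a non-zero function of this form has at most $2P-1$ zeros. For $D_k=\mathrm{diag}\big(\theta_i/(z_k+i)\big)$, the constants of Lemma 4 are the divided differences of $f$. Thus
$$c_{kk}=0,\qquad 1-c_{kl}=\frac{y_k-y_l}{z_k-z_l}\quad(k\ne l).\tag{8}$$

In (7), let $D$ consist of $2R$ copies of $\mathrm{diag}(1,\dots,2P)$, and let $Z$ consist of $R$ copies of $\mathrm{diag}(\theta)\oplus\mathrm{diag}(-\theta)$. Replace $w_k$ by $w_k/|z_kI+D|$. Then (7) becomes
$$\sum_{|J|=N}w_J\,\Delta(z_J)^{2\tau}\;\mathbb E\prod_{k\in J}\big|I+tD_k^{(R)}H\big|.$$
By Lemma 4 and interpolation in $R$, the Taylor coefficients in $\zeta$ of
$$\sum_{|J|=N}w_J\,\Delta(z_J)^{2\tau}\prod_{k<l\text{ in }J}(1-\zeta c_{kl})^{-\tau}$$
are accessible. On multiplication by $\prod_{k<l\le P}(1-\zeta c_{kl})^\tau$, this function becomes a polynomial of degree at most $P^2$. Its value at $\zeta=1$ is therefore accessible. By (8) that value is $\Xi$, and Lemma 5 completes the proof. ∎

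**Remark 1.** By (3), (4) and the bounds in Step 1, the complex c.d.f.s in Theorem 1 are entire functions of $x$ with the growth required in Lemma 1(iii). An algorithm for either density would thus give one for the c.d.f., so the densities are #P-hard as well.

### 3.2. Mean of Fixed Rank

From now on all matrices are complex. The exponential time hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\delta v})$. By the sparsification lemma [14] and the usual splitting of variables, we may assume that each variable occurs at most three times.

**Theorem 2.** *Let $X$ be complex, with a mean of rank at most $r$, where $r\ge1$.*

(i) *For all $n\ge m$ and all $\Sigma$, both $F_{\min}$ and $F_{\max}$ can be evaluated in time $s^{O(r^2)}$.*

(ii) *Under ETH there are constants $c>0$ and $r_0$ such that, for every fixed $r\ge r_0$, neither c.d.f. can be evaluated in time $O(s^{cr^2})$. For $F_{\max}$ this holds even when $n=m$.*

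*Proof of (i).* Let $\mathcal I$ be $(0,x]$ or $(x,\infty)$, and let $\chi$ be the indicator that all eigenvalues of $W$ lie in $\mathcal I$. If $A$ has distinct eigenvalues $a_i$, the central probability is [5]
$$\Pi(A)=\mathbb E_0\chi=\frac{\det\big[\int_{\mathcal I}y^{n-j}e^{-a_iy}dy\big]_{i,j=1}^m}{\det\big[\int_0^\infty y^{n-j}e^{-a_iy}dy\big]_{i,j=1}^m}.$$
The entries are elementary functions. A small relative change $\varepsilon$ in the $a_i$ changes the law of $X$ by $O(\varepsilon\sqrt{nm})$ in total variation. We may therefore approximate the $a_i$ and separate them by $2^{-\mathrm{poly}}$. Hence $\Pi$ can be evaluated in polynomial time for every $A>0$.

By Gaussian elimination, write $AMA=G\Lambda G^H$, with $G$ of size $m\times r$ and $\Lambda\ge0$ diagonal. Put $U=G^HWG$. By (1), the required probability is
$$e^{-\eta}\,\mathbb E_0\big[\chi\;{}_0F_1(n;\Lambda U)\big].$$
The part of degree $l$ of the hypergeometric function is non-negative and has central mean $\eta^l/l!$. Truncation at a degree $K=O(\eta+p)$ thus costs at most $2^{-p-1}$. The truncated series is a polynomial in the $r^2$ real coordinates of $U$. Complex zonal polynomials are explicit multiples of Schur functions, so the Jacobi–Trudi formula gives its coefficients in time $s^{O(r^2)}$.

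It remains to find the moments of $U$ of degree at most $K$ against $\chi$. These are the derivatives at $T=0$ of
$$\mathbb E_0\big[\chi\,\mathrm{etr}(TU)\big]=|I-TG^H\Sigma G|^{-n}\;\Pi(A-GTG^H).\tag{9}$$
The left side is analytic and bounded by $2^{nr}$ for complex $T$ with $\|T\|\,\|G^H\Sigma G\|\le\frac12$. The right side can be evaluated for small Hermitian $T$. Finite differences with step $2^{-\mathrm{poly}(s)}$, on a grid of $(K+1)^{r^2}$ points, therefore give all the moments to the required accuracy. ∎

*Proof of (ii).* Define a linear functional $\mathcal E_a$ on polynomials in the entries of an $r\times r$ matrix $T$ by the identity of power series
$$\mathcal E_a\,\mathrm{etr}(TU)={}_0F_1(a;U).$$
Its values are rational functions of $a$, with known denominators and with poles only at integers. We write $M=\Upsilon^H\Upsilon$ with $\Upsilon$ of size $r\times m$, so every oracle instance below has rank at most $r$. We first show that either oracle makes
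$$\mathcal E_a\prod_{k=1}^N|I+B_kT|\tag{10}$$
accessible, as a rational function of $a$, for arbitrary $B_1,\dots,B_N$.

*Step 1: the maximum eigenvalue.* Take $n=m$. The average of $\mathrm{etr}(UY)$ over $0<Y<I$ is ${}_1F_1(m;2m;U)$. By (1), $F_{\max}(x)$ is therefore an explicit multiple of
$$x^{m^2}\sum_{K\ge0}\frac{x^K}{K!}\sum_{\kappa\vdash K}\frac{[m]_\kappa}{[2m]_\kappa}\;\mathcal E_m\,C_\kappa\big(-A+A\Upsilon^HT\Upsilon A\big).\tag{11}$$
The series is the average of $\mathrm{etr}(-xAY)\,{}_0F_1(m;xAMAY)$, so Lemma 1(iii) gives its coefficients. These are polynomials in the real coordinates of $A$ and $\Upsilon$. By Lemma 1(ii), we may treat $A$, $\Upsilon^H$ and $\Upsilon$ as unrelated complex matrices.

Take $-A=E\oplus D_0$, $\Upsilon^H=\Upsilon_1$ and $\Upsilon=\Upsilon_2$ from Lemmas 6 and 3(i), all padded with zeros. The coefficient with $K=NL$ is then a rational function of $m$, which we interpolate. Choose $L-N$ odd, and put $a=(L-N)/2$. At $m=a$ the functional has no pole and $[a]_{(N^L)}\ne0$. Lemmas 2, 3 and 6 now show that
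$$\sum_{|J|=N}w_J\,\Delta(z_J)^2\;\mathcal E_a\prod_{k\in J}|I+B_kT|\tag{12}$$
is accessible, after absorbing the factors $z_k^d$ in the weights. This holds for every $a\in\mathbb Z+\frac12$ with $2a\ge d$. Taking $P=N$ and interpolating in $a$ gives (10).

*Step 2: the minimum eigenvalue.* Take $n=m+N$. In the central case [9],
$$P_0(W>I)=\mathrm{etr}(-A)\sum_{\kappa_1\le N}\frac{C_\kappa(A)}{|\kappa|!}.$$
Replace $M$ by $tM$, keeping $\eta=\mathrm{tr}(AM)$. The coefficient of $t^l$ in $e^{t\eta}(1-F_{\min}(1))$ lies in $[0,\eta^l/l!]$, so it is accessible by Lemma 1(iii). By (9) with $G=A\Upsilon^H$, it equals $\mathrm{etr}(-A)$ times the value of $\mathcal E_n$ on the part of degree $l$ in $T$ of
$$|I-T\Upsilon A\Upsilon^H|^{-n}\,\mathrm{etr}(T\Upsilon A^2\Upsilon^H)\sum_{\kappa_1\le N}\frac{C_\kappa(A-A\Upsilon^HT\Upsilon A)}{|\kappa|!}.$$
This value is again a polynomial in $A$, $\Upsilon^H$ and $\Upsilon$. Take $A=E\oplus D_0$, $\Upsilon^H=-\Upsilon_1$ and $\Upsilon=\Upsilon_2$, padded with zeros, now with $D_0$ from Lemma 3(ii) and $P=N$. The first two factors become one. Summing over $l\le Nr$ gives (10) at $a=m+N$ for every sufficiently large $m$, and we interpolate.

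*Step 3: Gaussian integrals.* The part of degree $l$ of ${}_0F_1(a;U)$ is
$$\frac1{l!}\sum_{\sigma\in S_l}\mathrm{Wg}(\sigma,a)\prod_{\text{cycles }c\text{ of }\sigma}\mathrm{tr}\,U^{|c|},$$
where $\mathrm{Wg}$ is the Weingarten function. If $\sigma$ has $j$ cycles, then $\mathrm{Wg}(\sigma,a)=O(a^{j-2l})$. If all its cycles have length two, then $\mathrm{Wg}(\sigma,a)\sim(-1)^{l/2}a^{-3l/2}$ [17]. For $\mathrm{tr}\,U=0$, permutations with fixed points do not contribute. Hence, coefficient by coefficient,
$${}_0F_1(a;\,\mathrm i\,a^{3/2}U)\to\exp\big(\tfrac12\mathrm{tr}\,U^2\big)=\mathbb E\,\mathrm{etr}(HU)\qquad(a\to\infty).$$
Scaling the $B_k$ separates the homogeneous parts of (10), and we can read off the limit of each. Thus, for traceless $B_k$ of rank one, the integral
$$\mathbb E\prod_{k=1}^N\big(1+\mathrm{tr}(B_kH)\big)\tag{13}$$
is accessible.

*Step 4: satisfiability.* Let $\rho=\lfloor r/2\rfloor$, and let $g_{ij}=H_{i,\rho+j}$ for $1\le i,j\le\rho$. These are independent standard complex Gaussians. Every linear form in one row or one column of the array $(g_{ij})$ equals $\mathrm{tr}(BH)$ with $B$ traceless and of rank one. So does every $\bar g_{ij}$.

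Given a formula with $v$ variables, distribute the variables evenly among the $\rho$ rows. Group the clauses according to the list of rows of their variables, and deal each group cyclically among the $\rho$ columns. Place each occurrence of a variable in the cell determined by its row and by the column of its clause. Each cell receives at most $\ell=3v/\rho^2+O(\rho^3)$ occurrences. With $Q=2^{\lceil\ell\rceil}$, an array of integers in $\{0,\dots,Q-1\}$ assigns truth values to all occurrences through its binary digits.

For every set of at most three cells in one row or one column, impose the following constraint: within these cells, the occurrences of each variable agree, and every clause contained in them is satisfied. The formula is satisfiable exactly when some array meets all the constraints. The indicator of a constraint is a polynomial of degree less than $Q^3$ in a single linear form $g+Qg'+Q^2g''$.

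Let $\Psi$ be the product of these $O(\rho^4)$ polynomials, let $K$ bound its degree, and put $\varphi(u)=\sum_{y=0}^{Q-1}\sum_{j=0}^{K}(yu)^j/j!$. Since $\mathbb E\,g^j\bar g^k=j!\,\delta_{jk}$,
$$\mathbb E\Big[\Psi(g)\prod_{i,j}\varphi(\bar g_{ij})\Big]$$
is the number of arrays that meet all the constraints. Factor each univariate polynomial, and approximate its roots by non-zero complex rationals. Up to a known constant and an error below $\frac14$, the count becomes an integral of the form (13).

For fixed $r$, the whole reduction takes time $O(Q^C)$ and uses instances of size $O(Q^C)$, with $C$ independent of $r$. An algorithm of cost $O(s^{cr^2})$ would therefore decide satisfiability in time
$$O\big(Q^{C(1+cr^2)}\big)=O\big(2^{C'(c+r^{-2})v}\big),$$
with $C'$ absolute. For small $c$ and large $r$ this contradicts ETH. ∎

## 4. Gamma-Wishart Matrices

We begin by transferring Theorem 1. Letting $\alpha\to\infty$ would require exponentially large $\alpha$, so we extrapolate instead.

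**Theorem 3.** *For gamma-Wishart matrices, evaluating $F_{\min}$ is #P-hard, and so is evaluating $F_{\max}$. This remains true when $n=m$, the matrices $\Sigma$ and $\Omega$ are diagonal, and $\alpha>n$ is an integer.*

*Proof.* Take a complex instance of Theorem 1, and let $\chi$ be the indicator that the extreme eigenvalue is at most $x$. For $\alpha>\max(n,\eta)$, put $\Omega=\alpha M^{-1}-A>0$, so that $S=AMA/\alpha$. By (2), the gamma-Wishart c.d.f. is $\phi(1/\alpha)$, where
$$\phi(\varepsilon)=|I-\varepsilon MA|^{1/\varepsilon}\sum_k\sum_{\kappa\vdash k}\frac{\mathbb E_0[\chi\,C_\kappa(AMAW)]}{k!\,[n]_\kappa}\prod_{(i,j)\in\kappa}\big(1+\varepsilon(j-i)\big).$$
By (1), $\phi(0)$ is the non-central Wishart c.d.f.

For fixed $k$, the fractions are non-negative and their sum is at most $\eta^k/k!$. The last product has modulus at most $\prod_{j<k}(1+j|\varepsilon|)$. Hence $\phi$ is analytic and bounded by $e^{4\eta}$ for $|\varepsilon|\le1/(2\eta)$.

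Interpolate $\phi$ at the reciprocals of $K$ consecutive integers exceeding $n+10\eta$. By Hermite's remainder formula, the error at $0$ is at most $e^{4\eta}4^{-K}$. So $K=O(\eta+p)$ evaluations, each of polynomial size, give $\phi(0)$ within $2^{-p}$. ∎

We next consider $n=m$ and $\alpha=m+1$. For these parameters, [1] gives $F_{\min}$ when $m=2,3$ and $F_{\max}$ when $m=2$. The first result extends to every dimension, but the second has no tractable extension unless P = NP.

**Theorem 4.** *Let $V$ be gamma-Wishart with $n=m$ and $\alpha=m+1$, and put $Q=A-S$.*

(i) *Let $b_{jl}$ be the coefficient of $t^ju^l$ in $|I+tS+uSQ^{-1}|$. Then*
$$F_{\min}(x)=1-|I-\Sigma S|\,\mathrm{etr}(-xQ)\sum_{j+l\le m}\frac{(m-j-l)!}{(m-l)!}\,b_{jl}\,x^j.$$

(ii) *For general $\Sigma$ and $\Omega$, evaluating $F_{\max}$ is #P-hard.*

*Proof.* Kummer's relation turns (2) into
$$\frac{|I-\Sigma S|\,|Q|^m}{\Gamma_m(m)}\,\mathrm{etr}(-QV)\,\psi_m(SV),\qquad\psi_a(U)=\sum_{l\ge0}\frac{e_l(U)}{a(a-1)\cdots(a-l+1)},$$
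where $e_l$ is the $l$th elementary symmetric function of the eigenvalues.

For (i), substitute $V=xI+W'$. This gives
$$1-F_{\min}(x)=|I-\Sigma S|\,\mathrm{etr}(-xQ)\,\mathbb E\,\psi_m(xS+SW'),$$
where $W'$ is central Wishart with $m$ degrees of freedom and covariance $Q^{-1}$. The part of $e_{j+l}(xS+SW')$ of degree $l$ in $W'$ is a linear combination of the $l\times l$ minors of $W'$. Each such minor has mean $m!/(m-l)!$ times the corresponding minor of $Q^{-1}$. The formula follows.

For (ii), note that $(Q,S)$ ranges over all pairs of positive definite matrices, through $A=Q+S$ and $\Omega=AS^{-1}A-A$. Define $\mathcal E'_a$ by $\mathcal E'_a\,\mathrm{etr}(TU)=\psi_a(U)$. Its poles are again at integers.

Up to an explicit factor, $F_{\max}(x)$ is the average of $\mathrm{etr}(-xQY)\psi_m(xSY)$ over $0<Y<I$. Its Taylor coefficients are polynomials in $(Q,S)$, and they are accessible by Lemma 1. Evaluate them at $-Q=E\oplus D_0$ and $S=E\Upsilon_1\Upsilon_2E$, padded with zeros. They then have the form (11), with the functional $\mathcal E'_m$ and with the same matrix argument as in Step 1 of the proof of Theorem 2(ii). That step shows that (12) is accessible with $\mathcal E'_a$ in place of $\mathcal E_a$.

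Given a $q\times q$ matrix $(a_{ij})$, take $N=r=q$. Index the $P=q^2$ points by pairs $(i,j)$, let $w_{(i,j)}=a_{ij}$, and let $B_{(i,j)}$ be the $j$th diagonal matrix unit. Scaling the $B_k$ extracts the part of degree $q$ in $T$. Now $\mathcal E'_a(T_{j_1j_1}\cdots T_{j_qj_q})$ is a known non-zero constant if the $j_k$ are distinct, and zero otherwise. The resulting sum is a polynomial in the $z_k$, so by Lemma 1(ii) we may set $z_{(i,j)}=i$. The surviving sets $J$ are then the graphs of permutations, and the sum is a known non-zero multiple of the permanent. ∎

## 5. Conclusions

We have answered the tractability question of [1] in terms of evaluation to high precision. For complex matrices with a mean of fixed rank, both extreme eigenvalue c.d.f.s can be evaluated in polynomial time in every dimension, and under ETH the exponent must grow as the square of the rank. Without a bound on the rank both c.d.f.s are #P-hard, even for independent entries, and the same holds for gamma-Wishart matrices. We have not determined the dependence on the rank for real matrices.

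## Appendix A. Proof of Lemma 1

Part (i) is Lagrange interpolation, whose weights have polynomial bit length.

For (ii), let $x_0$ be the centre of the box. First let the target be $x_0+x_1+\mathrm ix_2$, with $x_1,x_2$ rational. Interpolate the restriction to the plane $x_0+t_1x_1+t_2x_2$ on a grid of small $(t_1,t_2)$, and evaluate at $(1,\mathrm i)$. The same formula bounds the polynomial by $2^{\mathrm{poly}}$ on polydiscs of radius $2^{\mathrm{poly}}$. By Cauchy's estimate, a general target may therefore be replaced by a rational approximation with polynomially many bits.

For (iii), Cauchy's estimate bounds the $k$th coefficient by $e^R(eR/k)^k$. For $K\ge200R$, the Taylor remainder of order $K$ on $[1,2]$ is thus at most $2e^R(2eR/K)^K$. Interpolate at the points $1+j/K$, $0\le j\le K$. The absolute values of the coefficients of all the Lagrange polynomials sum to at most $6^KK^K/K!\le(6e)^K$. The remainder therefore changes each recovered coefficient by at most $2^{1-K}e^R$, and a polynomial $K$ suffices. ∎

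## Appendix B. Proof of Lemma 3

Let CT denote the constant term in $u_1,\dots,u_N$, and put $\omega(u)=\prod_{k\ne l}(1-u_k/u_l)^\tau$.

The dual Cauchy identity expands $\prod_k|I+u_kU|$ as a sum over $\kappa$ of products of two Jack polynomials. One is a multiple of $C_\kappa(U)$. The other is the polynomial in $u$ with parameter $1/\tau$ and conjugate partition $\kappa'$. The latter polynomials are orthogonal for the weight $\omega$, and the one with index $(L^N)$ is $(u_1\cdots u_N)^L$ [15, VI.10]. Hence
$$C_{(N^L)}(U)=c'\;\mathrm{CT}\Big[\omega(u)\prod_ku_k^{-L}\,|I+u_kU|\Big],$$
where $c'>0$ is rational and is given by the standard product formulas. For $\tau=1$, Gessel's identity [16] reads
$$\sum_{\kappa_1\le N}\frac{C_\kappa(U)}{|\kappa|!}=\frac1{N!}\,\mathrm{CT}\Big[\omega(u)\prod_ke^{1/u_k}\,|I+u_kU|\Big].$$

Let $\mu(u)$ be $u^{-L}$ in case (i) and $e^{1/u}$ in case (ii). Put $d'=d+\tau(N-1)$. We choose a rational polynomial $h$ with $h(0)=1$ such that
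$$\mathrm{CT}\big[\mu(u)h(u)u^i\big]=\sum_{k=1}^Pw_kz_k^{d'-i}\qquad(|i|\le d').\tag{14}$$
In case (i), this simply prescribes the coefficient of $u^{L-i}$, where $L-i\ge1$. In case (ii), take $h(u)=1+\sum_{j=d'+1}^{3d'+1}h_ju^j$. Then (14) is a linear system with matrix $[1/(i+j)!]$. After reversing the rows, its determinant is the Frobenius formula for $f_\kappa/|\kappa|!$, where $f_\kappa$ counts the standard tableaux of a rectangular shape $\kappa$. It is therefore non-zero.

Choose $D_0$ so that $|I+uD_0|=h(u)$, and replace $U$ by $U\oplus D_0$ in the two identities. The Laurent polynomial $\omega(u)\prod_k|I+u_kU|$ has exponents in $[-d',d']$ in each variable. By (14), taking the constant term in one variable amounts to summing over the points $1/z_k$ with weights $w_kz_k^{d'}$. Terms with a repeated point vanish because of $\omega$. The remaining terms sum to $\pm N!\,\mathcal S(U)$. ∎

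## Appendix C. Proof of Lemma 4

Use the expansion
$$|I+tDH|=\exp\Big(\sum_{a\ge1}\frac{(-1)^{a-1}}{a}\,t^a\,\mathrm{tr}\big((DH)^a\big)\Big),$$
and call each trace on the right a *cycle*. The coefficient of $t^{2j}$ is a linear combination, with coefficients independent of $R$, of expectations of products of cycles. Each product contains $2j$ factors $H$ and $2j$ diagonal factors.

By Wick's formula, each expectation is a sum over *gluings*. A gluing pairs the factors $H$ and identifies the indices within each pair in one of $\tau$ ways. It contributes a product of traces, among which the diagonal factors are divided. A trace with an odd number of factors vanishes, and any other trace is $R$ times a constant. The degree in $R$ is therefore at most $j$, and $R^j$ arises only from gluings in which every trace has two factors.

Since $c_{kk}=0$, the two factors in each trace must come from different cycles. The factors $H$ adjacent to one of them are paired with those adjacent to the other. The next diagonal factors on the two cycles then also lie in a common trace. Continuing around, the two cycles have the same length $a$ and are glued to each other completely. There are $\tau a$ such gluings: $a$ rotations and, in the real case, $a$ reflections. Each contributes $(Rc_{kl})^a$.

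To leading order in $R$, the cycles thus have the moments of centred Gaussian variables. Their covariance is $\tau a(Rc_{kl})^a$ when both have length $a$, and zero when their lengths differ. With $\zeta=Rt^2$, the leading terms sum to
$$\exp\Big(\sum_{k<l}\sum_{a\ge1}\frac{\tau(\zeta c_{kl})^a}{a}\Big)=\prod_{k<l}(1-\zeta c_{kl})^{-\tau}.\qquad∎$$

## Appendix D. Proof of Lemma 5

Since $\Xi$ is a polynomial in the $z_k$, Lemma 1(ii) allows these points to coincide. Let $(a_{ij})$ be a $q\times q$ matrix of zeros and ones. Take $N=3q$, and use the $P=3q^2$ indices $(i,j,e)$ with $1\le i,j\le q$ and $e\in\{0,1,2\}$, ordered lexicographically. Put
$$z_{(i,j,0)}=i,\qquad z_{(i,j,1)}=q+j,\qquad z_{(i,j,2)}=2q+j,$$
$$y_{(i,j,e)}=i+\varepsilon j+\varepsilon^{P^2}e,\qquad w_{(i,j,e)}=a_{ij}.$$
Only sets $J$ on which the $z_k$ are distinct contribute.

Let $n_{ij}\le3$ be the number of elements of $J$ beginning with $(i,j)$. As $\varepsilon\to0$, each pair with the same $(i,j)$ contributes a factor of order $\varepsilon^{P^2}$ to $\Delta(y_J)$. All other pairs together contribute a power of $\varepsilon$ with exponent less than $P^2$. The number of pairs of the first kind is
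$$\sum_{i,j}\binom{n_{ij}}2\le\sum_{i,j}n_{ij}=3q,$$
with equality exactly when every $n_{ij}$ is $0$ or $3$. Hence only unions of $q$ complete triples survive in the limit of $\varepsilon^{3\tau qP^2}\Xi$.

Such a union has distinct $z_k$ exactly when $J=\{(i,\pi(i),e)\}$ for a permutation $\pi$. In that case
$$\varepsilon^{-3qP^2}\Delta(y_J)\to2^q\prod_{i<i'}(i'-i)^9.$$
Moreover, $\Delta(z_J)$ does not depend on $\pi$, because $\pi$ permutes two groups of the $z_k$ and so its sign appears twice. It follows that
$$\varepsilon^{3\tau qP^2}\,\Xi=c_q\sum_\pi\prod_ia_{i\pi(i)}+O\big(2^{\mathrm{poly}(q)}\varepsilon\big),$$
with an explicit non-zero rational $c_q$ of polynomial bit length. Taking $\varepsilon=2^{-\mathrm{poly}(q)}$ and rounding gives the permanent. ∎
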